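# A simpler proof of the Edgeworth and bootstrap theorem for the smoothed median, with two corrections

Claude

*Autonomous unpublished manuscript*

## Summary

The smoothed median was designed as a robust location estimator for which the bootstrap is second-order accurate. The published argument for this property is an outline, based on a stochastic Taylor expansion whose terms can have infinite variance. We give a complete proof by a simpler route. The only Edgeworth expansion required is that of a $U$-statistic with bounded kernel, and one argument serves for the sample and for both levels of resampling. The conditions are the original ones: a bounded density for asymptotic normality, and a density with bounded, integrable derivative for the second-order results. The statement needs two corrections, each of which we justify by a counterexample. The Edgeworth coefficients involve one further constant, and the resampling distribution must be recentred.

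*Some key words*: Bootstrap; Calibration; Edgeworth expansion; Inlier; Recentring; Smoothed median; $U$-statistic.

## 1. Introduction

The variance of the sample median depends on the value of a density at one point, and this makes the median hard to bootstrap accurately. Brown, Hall & Young (2001) proposed instead the smoothed median, which minimises $\sum_{i<j}\{(X_i-\theta)^2+(X_j-\theta)^2\}^{1/2}$. Their main result, Theorem 4, asserts asymptotic normality, one-term Edgeworth expansions, and second-order accuracy of percentile-$t$ and calibrated percentile intervals.

The only proof known to us is the outline in their Appendix. It expands each summand of the estimating function in $\theta$. The resulting terms are unbounded, so the data are conditioned to avoid the origin, and the derivative and the remainder are each projected and given tail bounds. An expansion is then found for a product of sums. The Studentised and bootstrap cases are indicated in one paragraph. They contain a further difficulty, since two observations very near the estimator can make the variance estimator arbitrarily small. Brown, Hall & Young (1997) discuss such inliers for the spatial median.

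Our proof rests on three observations. First, the estimating function is monotone and its kernel is bounded, so its distribution can be expanded as it stands. Secondly, the Taylor expansion that remains is deterministic, and holds for all distributions in a neighbourhood of the population. The empirical and resampling distributions lie in such a neighbourhood, so the bootstrap needs no theory of its own. Thirdly, the contribution of any pair of observations to the slope has integral $2^{3/2}$ over $\theta$, however close the pair may be. Inliers can therefore be handled by a change of variable.

Several ingredients are classical. Inversion of a monotone estimating function goes back at least to Huber (1964); see Ferger (2025) for first-order theory of convex $U$-processes. The proof of Lemma 1 uses the splitting method of Callaert & Janssen (1978) and Bickel, Götze & van Zwet (1986). The closest general result is that of Helmers (1991), on Studentised $U$-statistics with a fixed kernel, and our (14) is a version of his expansion. The passage from expansions to coverage follows Hall (1992, Ch. 3), and the change of variable is that behind the formula of Kac (1943). Recentring is familiar in bootstrapping $M$-estimators (Shorack, 1982; Lahiri, 1992). We assume no Edgeworth or bootstrap theorem from these sources.

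The theorem is stated in § 2, and its first part is proved in § 3. Sections 4 and 5 supply the tools, which yield the expansions in § 6 and the coverage result in § 7. The counterexamples, which the proof does not use, are in the Appendix.

## 2. Theoretical properties of the smoothed median

Let $X,X_1,\ldots,X_n$ be independent with distribution $F$ and density $f$. With $r=(x^2+y^2)^{1/2}$, put
$$h(x,y)=(x+y)/r,\qquad k(x,y)=(x-y)^2/r^3,$$
both being zero at the origin. A subscript $\theta$ denotes evaluation at $(x-\theta,y-\theta)$. The smoothed median $\hat\theta$ is the zero of
$$U(\theta)=\binom n2^{-1}\sum_{i<j}h_\theta(X_i,X_j).$$
The zero $\theta_0$ of $E\{U(\theta)\}$ is taken to be $0$. Define $\mu_1(x)=E\{h(x,X)\}$, $\mu_2(x)=E\{k(x,X)\}$ and
$$v_0=\tfrac12E\{\mu_2(X)\},\qquad v_1=\iint k(x,y)f'(x)f(y)\,dx\,dy,\qquad \sigma_1^2=E\{\mu_1(X)^2\},$$
$$\sigma_{12}=E\{\mu_1(X)\mu_2(X)\},\qquad \beta=E\{\mu_1(X)^3\},\qquad \eta=E\{\mu_1(X_1)\mu_1(X_2)h(X_1,X_2)\}.$$
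We estimate $\sigma=\sigma_1/v_0$ by $\hat\sigma=\hat\sigma_1/\hat v_0$, where
$$\hat v_0=\frac1{n(n-1)}\sum_{i<j}k_{\hat\theta}(X_i,X_j),\qquad \hat\sigma_1^2=\frac1n\sum_i\Big\{\frac1{n-1}\sum_{j\ne i}h_{\hat\theta}(X_i,X_j)\Big\}^2 .$$

For any distribution $H$, write
$$\tau_H(\theta)=\iint h_\theta\,dH\,dH,\qquad s_H(\theta)^2=\int\Big\{\int h_\theta(x,y)\,dH(y)\Big\}^2dH(x).$$
If $H$ is continuous, let $\theta_H$ be the zero of $\tau_H$.

Given a sample from a continuous distribution $G$, let $\hat G$ be its empirical distribution. Let $\tilde G$ spread mass $1/(n-1)$ uniformly over each gap between consecutive order statistics; this is the resampling distribution of Brown et al. (2001). Let $G^*$ be $\tilde G$ translated by $\hat\theta-\theta_{\tilde G}$, so that $\theta_{G^*}=\hat\theta$. Resamples are drawn from $G^*$, and give the statistics $\hat\theta^*$ and $\hat\sigma^*$.

The percentile-$t$ upper limit is $\hat t_\alpha=\hat\theta-n^{-1/2}\hat\sigma\hat\xi$, where $\hat\xi$ is the conditional $(1-\alpha)$-quantile of $n^{1/2}(\hat\theta^*-\hat\theta)/\hat\sigma^*$. For the calibrated percentile method, let $t_\gamma$ be the conditional $\gamma$-quantile of $\hat\theta^*$, and let $\pi_G(\gamma)=\mathrm{pr}(\theta_G\le t_\gamma)$ when the sample comes from $G$. The upper limit is $\hat t_\alpha=t_{\hat\gamma}$, where $\hat\gamma=\inf\{\gamma:\pi_{F^*}(\gamma)\ge\alpha\}$.

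Let $\Phi$, $\phi$ and $z_\gamma$ be the standard normal distribution function, density and $\gamma$-quantile, and put
$$\kappa=\frac{\beta+3\eta}{\sigma_1^3},\qquad \lambda=\frac{\beta+2\eta}{2\sigma_1^3},\qquad c=\frac{v_1\sigma_1}{2v_0^2}+\frac{\sigma_{12}}{v_0\sigma_1},$$
$$p_1(x)=\tfrac16\kappa(1-x^2)+cx^2,\qquad p_2(x)=\tfrac16\kappa(1-x^2)+(\lambda-c)x^2 .$$

**Theorem 1.** (a) *If $f$ is bounded, then $n^{1/2}\hat\theta$ converges in distribution to $N(0,\sigma^2)$, and $0<\sigma<\infty$.*

(b) *If $f$ is differentiable, with $\sup|f'|<\infty$ and $\int|f'|<\infty$, then $\hat\sigma^2=\sigma^2+O_p(n^{-1/2})$ and, uniformly in real $x$,*
$$\mathrm{pr}(n^{1/2}\hat\theta\le\sigma x)=\Phi(x)+n^{-1/2}p_1(x)\phi(x)+o(n^{-1/2}),\tag{1}$$
$$\mathrm{pr}(n^{1/2}\hat\theta\le\hat\sigma x)=\Phi(x)+n^{-1/2}p_2(x)\phi(x)+o(n^{-1/2}).\tag{2}$$

(c) *Under the conditions of* (b), *both limits defined above satisfy $\mathrm{pr}(\theta_0\le\hat t_\alpha)=\alpha+o(n^{-1/2})$ for each $0<\alpha<1$.*

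This is Theorem 4 of Brown et al. (2001), with two corrections. First, their coefficients are said to depend only on $v_0,v_1,\sigma_1,\sigma_{12}$ and $\beta$. Their argument discards the degenerate part of $U(0)$ because it is uncorrelated with linear statistics. It can however be correlated with their squares, and this produces $\eta$.

Secondly, their algorithm resamples from $\tilde F$, while their Appendix centres the bootstrap at $\hat\theta$, which is not the parameter of $\tilde F$. Our translation removes the mismatch. For percentile-$t$ it amounts to using their resamples and centring at $\theta_{\tilde F}$. The next result shows that the theorem is false without either correction.

**Proposition 1.** (i) *There are two smooth, compactly supported densities with $\theta_0=0$ that share the values of $v_0,v_1,\sigma_1,\sigma_{12}$ and $\beta$, but not that of $p_1(0)=p_2(0)$.*

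(ii) *Assume the conditions of* (b), *and let the support of $F$ be an interval with endpoints $-\infty\le l<u\le\infty$. If the translation is omitted at both levels, and $\hat\theta$ is still treated as the bootstrap parameter, then both intervals have coverage $\alpha-n^{-1/2}B\phi(z_\alpha)+o(n^{-1/2})$, where*
$$B=\{2^{1/2}E(\operatorname{sgn}X)-\mu_1(l)-\mu_1(u)\}/(2\sigma_1).$$
*The constant $B$ vanishes for symmetric $f$, but is nonzero for some mixtures of two normal densities.*

## 3. Asymptotic normality

Throughout, $C$ is a positive constant that may change from place to place, and $n$ is sufficiently large. We use two facts of Hoeffding (1948) about a $U$-statistic of fixed degree with kernel $w$. Its variance is at most $Cn^{-1}E(w^2)$, and it differs from its linear projection by a term of mean square at most $Cn^{-2}E(w^2)$.

Direct calculation gives $|h|\le2^{1/2}$, $0\le k\le2/r$ and, for $x\ne y$,
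$$\frac{\partial h_\theta}{\partial\theta}=-k_\theta,\qquad \int k_\theta(x,y)\,d\theta=2^{3/2},\qquad |\partial_xh|=\frac{|y(y-x)|}{r^3}\le\frac{2^{1/2}|y|}{r^2}.\tag{3}$$
Thus $U$, and $\tau_H$ for continuous $H$, decrease strictly and continuously from $2^{1/2}$ to $-2^{1/2}$. In particular,
$$\hat\theta\le\theta\quad\text{if and only if}\quad U(\theta)\le0.\tag{4}$$
By (3), the total variation of $h(\cdot,y)$ is bounded uniformly in $y$. Integration by parts, one variable at a time, gives
$$|\tau_H(\theta)-\tau_G(\theta)|+|s_H(\theta)^2-s_G(\theta)^2|\le C\sup_x|H(x)-G(x)|\tag{5}$$
for all $G$, $H$ and $\theta$.

The function $\mu_1$ is analytic on each open half-line, because $h(\cdot,y)$ is analytic and uniformly bounded in a narrow complex sector about that half-line. Its limits are $\pm1$ at $\pm\infty$ and $E(\operatorname{sgn}X)$ at $0$. Since $\tau_F(0)=0$, the variable $X$ takes both signs, so $\mu_1$ is constant on neither half-line. Its level sets are therefore countable. Hence $\mu_1(X)$ has no atoms, and $\sigma_1>0$.

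*Proof of Theorem* 1(a). Since $f$ is bounded and $k^{3/2}\le C|xy|^{-3/4}$, the variables $k_\theta(X_1,X_2)$ are uniformly integrable. Their mean is thus continuous in $\theta$, and (3) gives $\tau_F'(0)=-2v_0\in(-\infty,0)$. For $\theta=n^{-1/2}x$, bounded convergence shows that $U(\theta)-U(0)$ has variance $o(n^{-1})$. Hence
$$n^{1/2}U(n^{-1/2}x)=2n^{-1/2}\sum_i\mu_1(X_i)-2v_0x+o_p(1).$$
Now apply (4) and the central limit theorem. □

## 4. An expansion for bounded kernels

From now on we assume the conditions of (b), which imply that $f$ is bounded and Lipschitz. Distributions other than $F$, kernels and arguments may all depend on $n$. Estimates are proved along arbitrary such sequences, and so are uniform once the constants in their hypotheses are fixed. Put
$$\Psi(x)=\Phi(x)+\tfrac16n^{-1/2}\kappa(1-x^2)\phi(x).$$

**Lemma 1.** *Let the sample come from $G$, where $G\to F$ weakly. Let $V$ be a $U$-statistic whose symmetric kernel $w$ is uniformly bounded and tends to $h$ locally uniformly off the origin. Put $\varsigma^2=\operatorname{var}[E\{w(X_1,X_2)\mid X_1\}]$. Then, uniformly in $x$,*
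$$\mathrm{pr}\{n^{1/2}(V-EV)\le2\varsigma x\}=\Psi(x)+o(n^{-1/2}).$$

*Proof.* Couple the observations through their quantile functions. Then $E\{w(X_1,X_2)\mid X_1\}$ converges boundedly and almost surely to a copy of $\mu_1(X)$, and $\varsigma\to\sigma_1$. Projection gives
$$Y=\frac{n^{1/2}(V-EV)}{2\varsigma}=n^{-1/2}\sum_ia_i+n^{-3/2}\sum_{i<j}b_{ij},$$
where $a_i=a(X_i)$ and $b_{ij}=b(X_i,X_j)$ are uniformly bounded, $b$ is symmetric, $Ea_1=0$, $Ea_1^2=1$ and $E(b_{12}\mid X_1)=0$. The coupling shows that $\kappa_n=Ea_1^3+3E(a_1a_2b_{12})\to\kappa$.

Fix $M>0$, and put $\omega=E\exp(itn^{-1/2}a_1)$. The bounded variables $a_1$ have an atomless limit law, so there is $\delta>0$ such that $|\omega|\le\exp(-\delta t^2/n)$ for $|t|\le Mn^{1/2}$.

Let $Q_m$ be the part of $n^{-3/2}\sum_{i<j}b_{ij}$ with $i\le m$. Orthogonality gives $EQ_m^2\le Cm/n^2$, so
$$Ee^{itY}=E\{(1+itQ_m)e^{it(Y-Q_m)}\}+O(t^2m/n^2).\tag{6}$$
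For $|t|\le\log n$, take $m=n$. Degeneracy of $b$ gives
$$E[b_{12}\exp\{itn^{-1/2}(a_1+a_2)\}]=-t^2n^{-1}E(a_1a_2b_{12})+O(|t|^3n^{-3/2}).$$
The main term of (6) is $\omega^n$ plus $itn^{-3/2}\binom n2\omega^{n-2}$ times this quantity. Expanding $\log\omega$, we obtain
$$Ee^{itY}=e^{-t^2/2}\{1+\tfrac16n^{-1/2}\kappa_n(it)^3\}+O(t^2/n).$$

For $\log n<|t|\le Mn^{1/2}$, take $m=2+\lceil2n\log n/(\delta t^2)\rceil\le n$. The observations $X_1,\ldots,X_m$ enter $Y-Q_m$ only through its linear part. Hence (6) yields
$$|Ee^{itY}|\le Cn|\omega|^{m-2}+Ct^2m/n^2=O(n^{-1}\log n).$$

Let $\Psi_n$ be $\Psi$ with $\kappa_n$ in place of $\kappa$, and let $\psi_n$ be its Fourier–Stieltjes transform. Esseen's inequality (Feller, 1971, § XVI.3) states that
$$\sup_x|\mathrm{pr}(Y\le x)-\Psi_n(x)|\le\frac1\pi\int_{|t|\le Mn^{1/2}}\frac{|Ee^{itY}-\psi_n(t)|}{|t|}\,dt+\frac{24\sup|\Psi_n'|}{\pi Mn^{1/2}}.$$
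The integral is $O(n^{-1}\log^2n)$, and $M$ is arbitrary. □

## 5. Distributions close to the population

Put
$$\varepsilon=n^{-1/2}\log n,\qquad \rho=n^{-9/10}.$$
By § 3 we may fix a compact interval $J$ of positive length, not containing $0$, on which $f$ and $|\mu_1'|$ are positive. Call $H$ *close* if, for all intervals $I$,
$$|H(I)-F(I)|\le C\varepsilon\min(|I|+\rho,1)^{1/2}.$$
Call it *regular* if it also has a density that is at least $(n\rho)^{-1}$ on $J$. The distribution $F$ is regular.

Closeness survives a change of $O(n^{-1})$ in the distribution function. It also survives translation by $\theta=O(\varepsilon)$, because $|F(I+\theta)-F(I)|\le C|\theta|\min(|I|,1)$. It implies that
$$|H(I)-F(I)|\le Cn^{-1/20}(\log n)(|I|+\rho),\qquad H(I)\le C(|I|+\rho),\tag{7}$$
and hence that
$$\int(|y|+\rho)^{-3/4}\,dH(y)=O(1),\qquad\int(|y|+\rho)^{-1}\,dH(y)=O(\log n).\tag{8}$$

Call a sample from $G$ *good* if its values are distinct and $|\hat G(I)-G(I)|\le2\varepsilon\{G(I)+\rho\}^{1/2}$ for all intervals $I$. All estimates stated for good samples are nonrandom.

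**Lemma 2.** *Let $G$ be regular. Then $\theta_G=O(\varepsilon)$, and the sample is good with probability $1-O(n^{-1})$. For good samples, $\hat G$ is close, $\hat\theta=O(\varepsilon)$, and $\tilde G$ and $G^*$ are regular.*

*Proof.* Bernstein's inequality bounds the probability that a binomial variable deviates from its mean $m$ by more than $t$ by $2\exp\{-t^2/(2m+2t/3)\}$. Thus, for a given $I$, the bound $\varepsilon\{G(I)+\rho\}^{1/2}$ fails with probability at most $2\exp(-\frac13\log^2n)$. Apply this to the $O(n^2)$ intervals whose endpoints are $(j/n)$-quantiles of $G$ or $\pm\infty$. Any interval is bracketed by two of these, with masses within $2/n$ of its own. This proves the probability bound.

For good samples $\hat G$ is close, and so is $\tilde G$, since $\sup|\tilde G-\hat G|\le n^{-1}$. By (5), each of $\tau_G$, $\tau_{\tilde G}$ and $U=\tau_{\hat G}+O(n^{-1})$ is uniformly within $O(\varepsilon)$ of $\tau_F$. They are decreasing and $\tau_F'(0)<0$, so their zeros are $O(\varepsilon)$. Hence $G^*$ is close.

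By (7), every interval of length $\rho$ in a fixed neighbourhood of $J$ contains an observation. The gaps near $J$ therefore have length at most $\rho$, which gives the density bound for $\tilde G$ and $G^*$. □

To differentiate in $\theta$, let $\chi$ be a smooth function equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. Put $\bar h=h\chi(r/\rho)$ and $\bar k=(\partial_x+\partial_y)\bar h$, which agree with $h$ and $k$ for $r\ge\rho$. By homogeneity, the partial derivatives of $\bar h$ of order $j$ are $O\{(r+\rho)^{-j}\}$. Define
$$v_H(\theta)=\tfrac12\iint\bar k_\theta\,dH\,dH,\qquad \sigma_H(\theta)=s_H(\theta)/v_H(\theta).$$

**Lemma 3.** *Let $H$ be close and $\theta,t=O(\varepsilon)$. Then $v_H(\theta)\to v_0$, $v_H'(\theta)\to v_1$, $s_H(\theta)\to\sigma_1$ and*
$$\tau_H(\theta)-\tau_H(t)=2v_H(t)(t-\theta)-\{v_1+o(1)\}(t-\theta)^2+O(\rho^2),\tag{9}$$
$$s_H(\theta)-s_H(t)=\{\sigma_{12}/\sigma_1+o(1)\}(t-\theta)+O(\rho).\tag{10}$$
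*Consequently, with $y=n^{1/2}(t-\theta)/\sigma_H(t)$,*
$$\frac{n^{1/2}\{\tau_H(\theta)-\tau_H(t)\}}{2s_H(\theta)}=y-n^{-1/2}cy^2+o\{n^{-1/2}(1+y^2)\}.\tag{11}$$

*Proof.* Define $\bar\tau_H$ and $\bar s_H$ using $\bar h$ in place of $h$. By (7) they differ from $\tau_H$ and $s_H$ by $O(\rho^2)$ and $O(\rho)$, respectively. Also $\bar\tau_H'=-2v_H$. Taylor's theorem will therefore give (9) and (10) once we show that
$$v_H\to v_0,\qquad\bar s_H^2\to\sigma_1^2,\qquad(\bar s_H^2)'\to-2\sigma_{12},\qquad v_H'\to v_1$$
at every argument of size $O(\varepsilon)$. By translating $H$, we may take the argument to be $0$.

The first three quantities are the integrals of $\frac12\bar k(x,y)$, $\bar h(x,y)\bar h(x,z)$ and $-2\bar h(x,y)\bar k(x,z)$ against products of $H$. These integrands have bounded moments of order $3/2$, by (8). The first three limits thus follow from the weak convergence $H\to F$.

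For the fourth, put $\ell=(\partial_x+\partial_y)\bar k$. By symmetry,
$$v_H'(0)-v_F'(0)=-\tfrac12\iint\ell(x,y)\,d(H-F)(x)\,d(H+F)(y).$$
Integrate by parts in $x$, using the primitive of $d(H-F)$ that vanishes at $0$. By (7), the inner integral is bounded in absolute value by
$$Cn^{-1/20}\log n\int\frac{|x|+\rho}{(|x|+|y|+\rho)^3}\,dx\le\frac{Cn^{-1/20}\log n}{|y|+\rho}.$$
So $v_H'(0)-v_F'(0)\to0$, by (8). Another integration by parts gives $v_F'(0)=\iint\bar k(x,y)f'(x)f(y)\,dx\,dy$. This tends to $v_1$ by dominated convergence, since $|\bar k|\le C/r$ and $f$ and $f'$ are bounded and integrable.

Finally, (11) follows on dividing (9) by $2s_H(\theta)$ and using (10). □

## 6. Edgeworth expansions

Let the sample come from any regular $G$, and put
$$S=\frac{n^{1/2}(\hat\theta-\theta_G)}{\sigma_G(\theta_G)},\qquad T_0=\frac{n^{1/2}(\hat\theta-\theta_G)}{\sigma_{\hat G}(\hat\theta)},\qquad T=\frac{n^{1/2}(\hat\theta-\theta_G)}{\hat\sigma}.$$
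The value of $T_0$ matters only for good samples.

**Theorem 2.** *Under the conditions of Theorem* 1(b), *and for regular $G$, the distribution function of $S$ has the expansion in* (1), *and those of $T_0$ and $T$ have the expansion in* (2), *uniformly in $x$.*

By monotonicity of distribution functions, it suffices to consider $|x|\le\log n$. In that range, for fixed $a$,
$$\Psi[x+n^{-1/2}\{ax^2+o(1+x^2)\}]=\Psi(x)+n^{-1/2}ax^2\phi(x)+o(n^{-1/2}).\tag{12}$$

*Proof for $S$.* Put $\theta=\theta_G+n^{-1/2}\sigma_G(\theta_G)x$. By (4), $\mathrm{pr}(S\le x)=\mathrm{pr}\{U(\theta)\le0\}$. By Lemma 1 with $w=h_\theta$, this equals
$$\Psi\{-n^{1/2}\tau_G(\theta)/(2\varsigma)\}+o(n^{-1/2}),$$
where $\varsigma^2=s_G(\theta)^2-\tau_G(\theta)^2=s_G(\theta)^2+O(\varepsilon^2)$. Now apply (11) with $H=G$, $t=\theta_G$ and $y=-x$, and then (12) with $a=c$. □

*Proof for $T_0$.* Write $s=s_G(\theta_G)$, $\hat s=s_{\hat G}(\theta_G)$ and
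$$Z=n^{1/2}U(\theta_G)/(2s),\qquad W=n^{1/2}U(\theta_G)/(2\hat s).$$
We have
$$\tau_{\hat G}(\theta)=(1-n^{-1})U(\theta)+2^{1/2}n^{-2}\sum_i\operatorname{sgn}(X_i-\theta).$$
For good samples, (7) therefore gives $\tau_{\hat G}(\theta_G)-\tau_{\hat G}(\hat\theta)=U(\theta_G)+O(\varepsilon/n)$. Apply (11) again, now with $H=\hat G$ and $t=\hat\theta$. Since $T_0=O(\log n)$, and $\hat s=s+O(\varepsilon)$ by (5), we get
$$W=T_0-n^{-1/2}cT_0^2+o\{n^{-1/2}(1+T_0^2)\},\qquad T_0=Z+O(n^{-1/2}\log^2n).\tag{13}$$

It remains to expand the distribution of $W$. Up to $O(n^{-1})$, the statistic $\hat s^2$ is a $U$-statistic of degree three with bounded kernel. Projection and Chebyshev's inequality show that, with probability $1-O(n^{-2/3})$,
$$\hat s/s=1+n^{-1}\sum_id(X_i)+O(n^{-2/3}).$$
Here, with $\mu(y)=\int h_{\theta_G}(y,y')\,dG(y')$, the function
$$d(y)=\frac1{2s^2}\Big\{\mu(y)^2+2\int h_{\theta_G}(y,y')\mu(y')\,dG(y')-3s^2\Big\}$$
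is bounded and has mean zero.

Let $z=O(\log n)$, and let $V$ be the $U$-statistic with kernel
$$h_{\theta_G}(y,y')-n^{-1/2}zs\{d(y)+d(y')\}.$$
Off the exceptional event, the inequality $W\le z$ reads $n^{1/2}V\le2sz\{1+O(n^{-2/3})\}$. Lemma 1 applies to $V$, and $EV=0$. Since $s^{-1}\int\mu d\,dG\to\lambda$, we have $\varsigma/s=1-n^{-1/2}z\{\lambda+o(1)\}$. By (12),
$$\mathrm{pr}(W\le z)=\Psi(z)+n^{-1/2}\lambda z^2\phi(z)+o(n^{-1/2}).\tag{14}$$

By (13), for good samples $W$ lies between $g_-(T_0)$ and $g_+(T_0)$, where
$$g_\pm(y)=y-n^{-1/2}cy^2\pm\delta_nn^{-1/2}(1+y^2)$$
for some nonrandom $\delta_n\to0$. Both functions increase on the range $y=O(\log n)$. Thus $\mathrm{pr}(T_0\le x)$ lies between the two values $\mathrm{pr}\{W\le g_\pm(x)\}$, up to $O(n^{-1})$. The result follows from (14). □

The difference between $T$ and $T_0$ is due to inliers. Call a pair $i<j$ *near* if $(X_i-\hat\theta)^2+(X_j-\hat\theta)^2<\rho^2$. Let $R$ be the fraction of
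$$D=\sum_{i<j}k_{\hat\theta}(X_i,X_j)$$
contributed by near pairs. When $\hat G$ is close, (7) and the bound $|\bar k|\le C/\rho$ give
$$(1-R)\hat v_0=v_{\hat G}(\hat\theta)+O(\rho),\qquad\hat\sigma_1=s_{\hat G}(\hat\theta)+O(n^{-1}).\tag{15}$$
We bound $R$ by sliding one observation along $J$, which makes $\hat\theta$ sweep past the near pairs.

**Lemma 4.** *There is an event $\mathcal A$ of probability $1-O(\rho)$, on which the sample is good, such that for every interval $I$*
$$E\{R\,1(\mathcal A,\ Z\in I)\}\le Cn^{-4/5}\min(|I|+n^{-1/2},1).$$

*Proof.* Let $g$ be the density of $G$, and let $e=1/g$ on $J$ and $e=0$ elsewhere. Then $E\{e(X_1)\}=|J|$ and $E\{e(X_1)^2\}\le n\rho|J|$. Let $\mathcal A$ be the event that the sample is good and $n^{-1}\sum e(X_i)\ge|J|/2$. Chebyshev's inequality gives the stated probability. By symmetry in the observations,
$$E\{R\,1(\mathcal A,Z\in I)\}\le\frac2{|J|}E\{e(X_1)R\,1(\mathcal A,Z\in I)\}=\frac2{|J|}E\int_J\{R\,1(\mathcal A,Z\in I)\}\big|_{X_1=x}\,dx .$$

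Changing $X_1$ changes $Z$ by $O(n^{-1/2})$. The last integral therefore vanishes unless $Z$ is within $Cn^{-1/2}$ of $I$. By Lemma 1 that event has probability at most $C(|I|+n^{-1/2})$. It is thus enough to fix $X_2,\ldots,X_n$ such that the sample is good for some value of $X_1$, and to prove that $\int_JR\,dx=O(n^{-4/5})$.

For every $x\in J$ the distribution $\hat G$ is then close, so $\hat\theta=O(\varepsilon)$ as in Lemma 2. In particular $\hat\theta$ stays away from $J$. Implicit differentiation of $U(\hat\theta)=0$ gives
$$\frac{d\hat\theta}{dx}=\frac ND,\qquad N=\sum_{j\ge2}(\partial_xh)(x-\hat\theta,X_j-\hat\theta).$$
The function $\partial_xh$ is bounded and uniformly continuous when its first argument is near $J$. Hence $N/n\to\mu_1'(x)$ uniformly on $J$, and $n/C\le|N|\le Cn$. Also $D\ge n^2/C$, by (15). So $\hat\theta$ is strictly monotone in $x$, and its range has length $O(n^{-1})$.

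All pairs that are near for some $x\in J$ therefore lie in one interval of length $O(\rho)$, which does not meet $J$. By (7), the set $\mathcal P$ of these pairs has $O(n^2\rho^2)$ members. Changing variable from $x$ to $\hat\theta$, and using (3), we obtain
$$\int_JR\,dx\le\frac Cn\sum_{(i,j)\in\mathcal P}\int k_\theta(X_i,X_j)\,d\theta\le Cn\rho^2=Cn^{-4/5}.\qquad\square$$

*Proof of Theorem* 2 *for $T$.* Put $T'=(1-R)T$. For good samples, (15) gives $T'=T_0+O(\rho\log n)$, so $T'$ has the expansion in (2). For $|x|\le\log n$, the events $T\le x$ and $T'\le x$ can differ only if $|T'-x|\le R\log n$. We divide the intersection of this event with $\mathcal A$ into three parts.

If $R\le n^{-1/2}\log^{-2}n$, then $|T'-x|\le n^{-1/2}/\log n$. This has probability $o(n^{-1/2})$, by the expansion for $T'$.

If $n^{-1/2}\log^{-2}n<R\le n^{-1/4}$, then $|Z-x|\le2n^{-1/4}\log n$, by (13). Lemma 4 and Markov's inequality bound the probability by $Cn^{1/2-4/5-1/4}\log^3n=Cn^{-11/20}\log^3n$.

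If $R>n^{-1/4}$, Lemma 4 with $I=\mathbb R$ bounds the probability by $Cn^{-11/20}$.

Thus $T$ and $T'$ have the same expansion. □

*Proof of Theorem* 1(b). Take $G=F$. Since $v_F(0)=v_0+O(\rho)$ and $s_F(0)=\sigma_1$, Theorem 2 gives (1) and (2).

Lemma 4 gives $R=O_p(n^{-4/5})$, and part (a) gives $\hat\theta=O_p(n^{-1/2})$. By (15) and Lemma 3, $\hat v_0$ and $\hat\sigma_1$ are therefore within $O_p(n^{-1/2})$ of $v_{\hat F}(0)$ and $s_{\hat F}(0)$. The latter is $\sigma_1+O_p(n^{-1/2})$, by the expansion of $\hat s$ above. Up to $O_p(n^{-1})$, the former is a $U$-statistic with kernel $\bar k/2$ and mean $v_F(0)$. That statistic has variance $O(n^{-1})$, because $E|\bar k(x,X)|\le C|x|^{-1/4}$ and $E\{\bar k(X_1,X_2)^2\}=O(\log n)$. Hence $\hat\sigma^2=\sigma^2+O_p(n^{-1/2})$. □

## 7. Coverage accuracy

A distribution function equal to $\Phi+n^{-1/2}p_j\phi+o(n^{-1/2})$ uniformly has $\gamma$-quantile
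$$z_\gamma-n^{-1/2}p_j(z_\gamma)+o(n^{-1/2}),\tag{16}$$
uniformly for $\gamma$ in compact subsets of $(0,1)$. To see this, evaluate it at $z_\gamma-n^{-1/2}\{p_j(z_\gamma)\pm\delta\}$ for fixed $\delta>0$.

*Proof of Theorem* 1(c). By Lemma 2, Theorem 2 applies to $F^*$ for all good samples, with a nonrandom remainder bound. With probability $1-O(n^{-1})$, therefore, $\hat\xi$ lies between two nonrandom numbers of the form (16), with $j=2$ and $\gamma=1-\alpha$. By (2), the percentile-$t$ coverage is $\mathrm{pr}(T\ge\hat\xi)=\alpha+o(n^{-1/2})$.

For calibration, consider a good sample from any regular $G$, and recall that $\sup|\tilde G-\hat G|\le n^{-1}$. By (5), $\tau_{\tilde G}(\hat\theta)=O(n^{-1})$, and so (9) gives $\theta_{\tilde G}-\hat\theta=O(n^{-1})$. The variation of $\bar k(\cdot,y)$ is at most $C/(|y|+\rho)$, so integration by parts and (8) give $v_{\tilde G}(\hat\theta)-v_{\hat G}(\hat\theta)=O(n^{-1}\log n)$. With (5) and Lemma 3, these bounds show that
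$$\sigma_{G^*}(\hat\theta)=\sigma_{\tilde G}(\theta_{\tilde G})=\sigma_{\hat G}(\hat\theta)+O(\rho).$$
The expansion for $S$ under $G^*$ now gives
$$t_\gamma=\hat\theta+n^{-1/2}\sigma_{\hat G}(\hat\theta)\{z_\gamma-n^{-1/2}p_1(z_\gamma)+o(n^{-1/2})\}.$$
The expansion for $T_0$ under $G$ then gives
$$\pi_G(\gamma)=\gamma-n^{-1/2}q(\gamma)+o(n^{-1/2}),\qquad q(\gamma)=\{p_1(z_\gamma)+p_2(z_\gamma)\}\phi(z_\gamma).\tag{17}$$

Fix $\delta>0$, and put $\gamma_\pm=\alpha+n^{-1/2}\{q(\alpha)\pm\delta\}$. By (17) with $G=F^*$, we have $\gamma_-\le\hat\gamma\le\gamma_+$ for good samples. Since $t_\gamma$ is monotone in $\gamma$, the coverage lies between $\pi_F(\gamma_-)$ and $\pi_F(\gamma_+)$, up to $O(n^{-1})$. By (17) with $G=F$, these equal $\alpha\pm\delta n^{-1/2}+o(n^{-1/2})$. As $\delta$ is arbitrary, the proof is complete. □

## Appendix

### *Proof of Proposition* 1(i)

Regard $\tau_F(0)$, $v_1$, $\beta$, $\sigma_{12}$ and $\eta$ as functionals of a distribution $F$ supported away from $0$. For such $F$, integration by parts expresses $v_1$ as $\frac12E\{\ell_0(X_1,X_2)\}$, where $\ell_0(x,y)=3(x-y)^2(x+y)/r^5$. All five functionals vanish when $F$ is symmetric. With $\nu(x)=E\{h(x,X)\mu_1(X)\}$, their first variations there are the odd functions
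$$\psi_1=2\mu_1,\qquad\psi_2=E\{\ell_0(\cdot,X)\},\qquad\psi_3=\mu_1^3+3E\{h(\cdot,X)\mu_1(X)^2\},$$
$$\psi_4=\mu_1\mu_2+E\{h(\cdot,X)\mu_2(X)+k(\cdot,X)\mu_1(X)\},\qquad\psi_5=2\mu_1\nu+2E\{h(\cdot,X)\nu(X)\}.$$

We claim that these are linearly independent on $(0,\infty)$ when $F$ is uniform on $\{\pm1,\pm2\}$. With $r_j=(x^2+j^2)^{1/2}$, we then have
$$2\mu_2=r_1^{-1}+r_2^{-1},\qquad\mu_1=x\mu_2,\qquad2\nu=\mu_1(1)r_1^{-1}+2\mu_1(2)r_2^{-1}.$$
Continue a relation $\sum a_j\psi_j=0$ analytically around a loop enclosing $i$ and $2i$, but not $-i$ or $-2i$. Both $r_j$ change sign, and so does every term except $\mu_1\mu_2$ and $\mu_1\nu$. Hence $a_4\mu_2+2a_5\nu=0$. Since $\mu_1(1)\ne2\mu_1(2)$, this forces $a_4=a_5=0$. At $x=i$, the functions $\psi_1,\psi_2,\psi_3$ have singularities of the distinct orders $r_1^{-1},r_1^{-5},r_1^{-3}$, which proves the claim.

Independence persists for a smooth symmetric density $f_0$ supported sufficiently near the four points. By analyticity it holds on a compact interval of $(0,\infty)$ where $f_0>0$. Choose smooth odd functions $g_1,\ldots,g_5$, supported on that interval and its reflection, such that the matrix $(\int\psi_jg_m)$ is nonsingular. By the inverse function theorem, some density $f=f_0+\sum u_mg_m$ has
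$$\tau_F(0)=v_1=\beta=\sigma_{12}=0,\qquad\eta\ne0.$$
The density $f(-x)$ has the same $\theta_0,v_0,v_1,\sigma_1,\sigma_{12}$ and $\beta$. It has the opposite value of $\eta$, and hence of $p_1(0)=\kappa/6$. □

### *Proof of Proposition* 1(ii)

Consider a good sample, contained in $[l,u]$, from a regular $G$. This covers both $G=F$ and $G=\tilde F$. We first show that $\Delta=\theta_{\tilde G}-\hat\theta$ satisfies
$$n\Delta\to\sigma B.\tag{A1}$$
Put $\psi(x)=\int h_{\hat\theta}(x,y)\,d(\tilde G+\hat G)(y)$. As for (5), $\psi(x)=2\mu_1(x-\hat\theta)+O(\varepsilon)$, so $\psi\to2\mu_1$ uniformly. Let $e_i$ be the average of $\psi$ over the $i$th gap, minus the average of its values at the two ends. By symmetry of $h$,
$$n\{\tau_{\tilde G}(\hat\theta)-\tau_{\hat G}(\hat\theta)\}=n\int\psi\,d(\tilde G-\hat G)=\int\psi\,d\tilde G-\tfrac12\{\psi(X_{(1)})+\psi(X_{(n)})\}+\sum_ie_i .$$
The first term on the right tends to $0$, and the second to $-\mu_1(l)-\mu_1(u)$.

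To bound the third, let $A=\{x:\delta\le|x|\le1/\delta\}$. Because the support is an interval, the gaps meeting $A$ shrink uniformly to zero. Since $\psi''$ is bounded near $A$, those gaps contribute $o(1)$. The others contribute at most the variation of $\psi$ off $A$. By (3), its upper limit is at most $C\,\mathrm{pr}(|X|Y\notin A)$, where $X$ has distribution $F$ and $Y$ is an independent Cauchy variable. Letting $\delta\to0$ gives $\sum e_i\to0$.

Also $U(\hat\theta)=0$ implies that $n\tau_{\hat G}(\hat\theta)\to2^{1/2}E(\operatorname{sgn}X)$. Hence $n\tau_{\tilde G}(\hat\theta)\to2\sigma_1B$, and (9) gives (A1).

Omitting the translation adds $\Delta$ to $\hat\theta^*$ and leaves $\hat\sigma^*$ unchanged. It thus adds $n^{-1/2}\{B+o(1)\}$ to the bootstrap version of $T_0$. The passage from $T_0$ to $T$ in § 6 is unaffected, since it needs only an expansion for $T_0$ and the second relation in (13). So $\hat\xi$ increases by $n^{-1/2}\{B+o(1)\}$, which gives the percentile-$t$ assertion.

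For calibration, each $t_\gamma$ increases by $\Delta$. This adds $n^{-1/2}B\phi(z_\gamma)$ to the true coverage (17). Its bootstrap estimate gains twice as much, because the second-level limit rises by $\{\sigma B+o(1)\}/n$, while the target $\hat\theta$ lies $\Delta$ below $\theta_{\tilde F}$. The last paragraph of § 7 now gives coverage $\alpha-n^{-1/2}B\phi(z_\alpha)+o(n^{-1/2})$.

For symmetric $f$, the function $\mu_1$ is odd and $B=0$. Finally, consider the mixture $0.6N(0,\omega^2)+0.4N(1,\omega^2)$, before centring. As $\omega\to0$, for $0<\theta<1$,
$$\tau_F(\theta)\to-0.2\times2^{1/2}+0.48(1-2\theta)\{\theta^2+(1-\theta)^2\}^{-1/2}.$$
The limit is positive at $\theta=0.1$ and negative at $\theta=0.5$. Thus $\theta_0$ lies between these values for small $\omega$, and $E\{\operatorname{sgn}(X-\theta_0)\}\to-0.2$. Since $\mu_1(-\infty)+\mu_1(\infty)=0$, the centred mixture has $B\ne0$. □

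## References

Bickel, P. J., Götze, F. & van Zwet, W. R. (1986). The Edgeworth expansion for $U$-statistics of degree two. *Ann. Statist.* **14**, 1463–84.

Brown, B. M., Hall, P. & Young, G. A. (1997). On the effect of inliers on the spatial median. *J. Mult. Anal.* **63**, 88–104.

Brown, B. M., Hall, P. & Young, G. A. (2001). The smoothed median and the bootstrap. *Biometrika* **88**, 519–34.

Callaert, H. & Janssen, P. (1978). The Berry–Esseen theorem for $U$-statistics. *Ann. Statist.* **6**, 417–21.

Feller, W. (1971). *An Introduction to Probability Theory and its Applications*, **2**, 2nd ed. New York: Wiley.

Ferger, D. (2025). Minimizers of convex $U$-processes and their domains of attraction. *Theory Stoch. Proces.* **29**, no. 2, 1–29.

Hall, P. (1992). *The Bootstrap and Edgeworth Expansion.* New York: Springer.

Helmers, R. (1991). On the Edgeworth expansion and the bootstrap approximation for a Studentized $U$-statistic. *Ann. Statist.* **19**, 470–84.

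Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**, 293–325.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35**, 73–101.

Kac, M. (1943). On the average number of real roots of a random algebraic equation. *Bull. Am. Math. Soc.* **49**, 314–20.

Lahiri, S. N. (1992). On bootstrapping $M$-estimators. *Sankhyā* A **54**, 157–70.

Shorack, G. R. (1982). Bootstrapping robust regression. *Commun. Statist.* A **11**, 961–72.
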